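# Competing with Every Regularizer in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every bounded convex domain in $\mathbb R^d$, we construct a parameter-free online learner whose regret is at most $O(d^{1/3})$ times the guarantee of mirror descent run with the best norm, regularizer and learning rate for the observed gradients. To our knowledge, the best factor previously available on general domains was the $\sqrt d$ given by John's theorem. The same learner is within $O(d^{1/3})$ of the empirical Rademacher complexity, up to an additive term that does not grow with the horizon. It extends to unbounded domains with unknown comparator norm and Lipschitz constant. A polynomial factor is unavoidable: the optimal exponent lies between $1/4$ and $1/3$.

## 1 Online Learning with Unknown Geometry

A user of mirror descent must choose a learning rate and a regularizer. Parameter-free methods have largely removed the first choice. This paper concerns the second, in the following standard game [2].

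> **Protocol 1.** Online Convex Optimization.
>
> **Input:** Compact convex domain $\mathcal W\subset\mathbb R^d$.
>
> For $t=1,\dots,T$:
> 1. The learner plays $w_t\in\mathcal W$.
> 2. It observes a subgradient $g_t$ at $w_t$ of a convex loss chosen by nature.
>
> Performance is measured by $\mathrm{Regret}_T(w_\star)=\sum_{t=1}^T\langle g_t,w_t-w_\star\rangle$ and $\mathrm{Regret}_T=\max_{w_\star\in\mathcal W}\mathrm{Regret}_T(w_\star)$.

Let $N$ be a norm with dual $N^*$. Let $\psi:\mathcal W\to\mathbb R$ be continuous and 1-strongly convex with respect to $N$, with range $\Delta_\psi=\max\psi-\min\psi$. Lazy mirror descent with learning rate $\eta$ has regret at most $\Delta_\psi/\eta+\frac\eta2\sum_tN^*(g_t)^2$ [2]. Optimizing every choice in hindsight gives the benchmark

$$\Psi_T=\inf_{N,\psi}\sqrt{2\Delta_\psi\sum_{t=1}^TN^*(g_t)^2}.\tag{1}$$

The infimum covers all preconditioners, all entropic and $p$-norm regularizers in every basis, and regularizers that have no closed form.

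For the squared Euclidean norm, the tuned bound is the familiar $\|w_\star\|_2\sqrt{\sum_t\|g_t\|_2^2}$. Cutkosky and Mhammedi [1] nearly attain it with no knowledge of the size of $w_\star$ or of the gradients. Their learner is still committed to one geometry, and a poor choice of geometry can cost a polynomial factor in $d$. We ask how close a single learner can come to (1).

**The new upper bound.** For every domain, we give a deterministic learner with no parameters such that, on every gradient sequence,

$$\mathrm{Regret}_T\le C\,d^{1/3}\,\Psi_T,\tag{2}$$

where $C$ is an absolute constant.

The learner also competes with guarantees that do not come from mirror descent. Write $\|g\|_*=\max_{w,w'\in\mathcal W}\langle g,w-w'\rangle$. Define the empirical Rademacher complexity $R_T=\mathbb E\|\sum_t\varepsilon_tg_t\|_*$, where the $\varepsilon_t$ are independent uniform signs. Every achievable regret bound that ignores the signs of the gradients is at least $R_T/2$ [10]. We obtain

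$$\mathrm{Regret}_T\le C\left(d^{1/3}R_T+d^{2/3}\max_t\|g_t\|_*\right).\tag{3}$$

We do not determine the optimal exponent. Section 5 shows that the $1/3$ in (2) and (3) cannot be replaced by any number below $1/4$.

**Comparison with previous bounds.** By John's theorem, every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. Adaptive gradient descent in that Euclidean norm has regret $O(\sqrt d\,R_T)\le O(\sqrt d\,\Psi_T)$. The existing improvements that we know of need additional structure.

- AdaGrad and its relatives [3, 4, 5] compete with families of quadratic regularizers. For example, McMahan and Streeter [4] obtain a constant ratio against diagonal preconditioners on boxes and against all preconditioners on ellipsoids. Quadratic regularizers can be far from optimal [6]. On the $\ell_1$ ball with many random sign gradients, they give a bound of order $\sqrt{dT}$, while $\Psi_T=O(\sqrt{T\log d})$.
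- Full-matrix methods [11, 12, 1] give $\widetilde O\big(\sqrt{d\sum_t\langle g_t,w_\star\rangle^2}\big)$. This expression can again be $\sqrt d$ times $R_T$.
- A nearly optimal regularizer exists for each symmetric domain and gradient set [7], and it can be computed [8], but the gradient set must be known. A finite list of regularizers can be combined with an experts algorithm [9].
- Foster, Rakhlin and Sridharan [10] ask for the best factor in front of the empirical Rademacher complexity, in a protocol that reveals features before predictions. They bound it by the unconditional martingale difference (UMD) constant of the norm. The general estimate for that constant is $O(\sqrt d)$. In their protocol we obtain $O(d^{1/3})$ for every norm, with no additive term (Theorem 4).

## 2 Notation

Let $\mathcal D=\mathcal W-\mathcal W$, so that $\|g\|_*=\max_{x\in\mathcal D}\langle g,x\rangle$. Besides $R_T$, we use three measures of gradient size:

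$$G_T=\max_{t\le T}\|g_t\|_*,\qquad \sigma_T^2=\max_{x\in\mathcal D}\sum_{t=1}^T\langle g_t,x\rangle^2,\qquad S_T^2=\sum_{t=1}^T\|g_t\|_*^2 .$$

Lemma 12 lists the elementary relations among them.

When proving upper bounds, we translate $\mathcal W$ so that it contains $0$ and then restrict to its linear span. This does not change the regret or these four quantities, and it can only lower $d$. Thus $\mathcal W\subseteq\mathcal D$, and $0$ is an interior point of $\mathcal D$.

The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ also hides logarithms. We write $(a)_+=\max(a,0)$, $B_p$ for the unit $\ell_p$ ball, and $\mathrm{KL}$ for relative entropy.

## 3 Overview of Approach

The learner never estimates a regularizer. It runs continuous exponential weights on a copy of the domain that is much *larger* than $\mathcal W$ (Section 3.1). A volume argument bounds the regret in terms of $R_T$ (Section 3.2). Log-concavity controls the large losses that occur on the enlarged domain (Section 3.3). Restarts then remove the parameters.

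### 3.1 Exponential Weights on an Inflated Domain

Let $h$ be the Huber function: $h(y)=y^2$ for $|y|\le1$, and $h(y)=2|y|-1$ otherwise. It is convex and 2-Lipschitz, and $h(y)\le y^2$. Let $\kappa\in(0,1/32]$ be the absolute constant of Lemma 9.

> **Algorithm 1.** Base learner with learning rate $\eta>0$ and inflation $\rho>0$.
>
> Let $P_1$ be uniform on $(1+\rho)\mathcal D$. For $t=1,2,\dots$:
> 1. Play the mean $w_t$ of $P_t$ and observe $g_t$.
> 2. With $Y_t(x)=\eta\langle g_t,x\rangle$, set $\widetilde P_t(dx)\propto e^{-\kappa Y_t(x)-h(Y_t(x))}P_t(dx)$.
> 3. Let $\theta_t$ minimize $F_t(\theta)=\log\mathbb E_{\widetilde P_t}e^{\langle\theta,x\rangle}-\min_{w\in\mathcal W}\langle\theta,w\rangle$.
> 4. Set $P_{t+1}(dx)\propto e^{\langle\theta_t,x\rangle}\widetilde P_t(dx)$.

Steps 3 and 4 move the mean back into $\mathcal W$.

Continuous exponential weights goes back to Cover [13]; see also [14]. Projecting the mean is taken from van der Hoeven, van Erven and Kotłowski [15], and second-order surrogate losses appear in MetaGrad [16]. The new elements are the inflation and its analysis. Tuning $\eta$ and $\rho$ online (Algorithm 2, Appendix C) gives the main result.

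**Theorem 1.** *For every compact convex $\mathcal W\subset\mathbb R^d$, there is a deterministic learner, whose only input is $\mathcal W$, such that for all $T$ and all $g_1,\dots,g_T$,*

$$\mathrm{Regret}_T\le C\min\left\{\big(d\,R_TS_T^2\big)^{1/3},\ \ \big(d\,R_T\sigma_T^2\big)^{1/3}+\sqrt{d\,R_TG_T}\right\}.$$

**Corollary 2.** *This learner satisfies (2) and (3). It also satisfies the following two bounds.*

1. *$\mathrm{Regret}_T\le C(\sqrt d\,\sigma_T+d\,G_T)$.*
2. *$\mathrm{Regret}_T\le Cd^{1/3}M_T(\mathcal G)$ for every symmetric set $\mathcal G$ that contains the gradients. Here $M_T(\mathcal G)$ is the minimax regret of a learner that is told $\mathcal G$ in advance.*

The first item is the full-matrix bound at the worst comparator, without a logarithmic factor.

### 3.2 Proof Sketch of Theorem 1

Exponential weights competes with any distribution $Q$ whose mean is $w_\star$. Up to constants and an error from large gradients, the regret is at most

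$$\frac1\eta\Big(\mathrm{KL}(Q\|P_1)+\mathbb E_Q\sum_th(Y_t(x))\Big).$$

The usual choice of $Q$ is uniform on a shrunken copy of the domain near $w_\star$. Its relative entropy is of order at least $d$, which is the source of the factor $\sqrt d$.

We build $Q$ in two steps. First we move the mean. The set $w_\star+\rho\mathcal D$ lies inside $(1+\rho)\mathcal D$, and restricting the prior to it costs only $d\log(1+1/\rho)\le d/\rho$.

This set is too wide, but it needs to be narrowed only along the observed gradients. The Sudakov minoration for Rademacher processes says that the loss vectors $(Y_t(x))_{t\le T}$, for $x\in\rho\mathcal D$, form at most $e^{O(m)}$ clusters, where $m=\eta\rho R_T$. One cluster therefore carries an $e^{-O(m)}$ fraction of the volume. By the Brunn–Minkowski inequality, so does a symmetric cluster centered at the origin. Restricting to that cluster costs $O(m)$ in any dimension and leaves the mean unchanged.

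The resulting regret is of order

$$\frac d{\eta\rho}+\rho R_T+\eta\sigma_T^2.\tag{4}$$

The product of the three terms is $dR_T\sigma_T^2$. Balancing them gives the cube root.

### 3.3 Large Losses via Log-Concavity

Second-order analyses of exponential weights normally require $|Y_t|\le1$ on the support of $P_t$. Here this fails by a wide margin, because the support is inflated and no bound on $g_t$ is known.

Each $P_t$ is log-concave, however. A large mean of $Y_t$ therefore cannot come from a set of tiny probability: whenever the learner suffers a large loss, a constant fraction of the distribution is penalized. Ito et al. [17] use log-concavity for a related purpose in linear bandits. The remaining error is $\sum_t(\|g_t\|_*-1/\eta)_+$, which does not involve $\rho$.

## 4 Generalizations

We first return to the fully unconstrained setting of [1]. Fix any norm $\|\cdot\|$ in which to measure the comparator. Define $\Psi_T$, $S_T$ and $G_T$ using the domain $\{w:\|w\|\le1/2\}$, so that $\|\cdot\|_*$ is the dual norm.

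**Theorem 3.** *For every norm on $\mathbb R^d$ and all $\gamma,h_1,\epsilon>0$, there is a learner with domain $\mathbb R^d$ such that for all gradient sequences, all $T$ and all $w_\star$,*

$$\mathrm{Regret}_T(w_\star)\le Cd^{1/3}\|w_\star\|\Psi_T+\widetilde O\left(\|w_\star\|S_T+\frac{\bar G^2}\gamma+\gamma\|w_\star\|^2+\gamma\epsilon^2\right),$$

*where $\bar G=\max(h_1,G_T)$.*

This learner knows neither the size of the comparator, nor the size of the gradients, nor their geometry. Since $S_T\le2\Psi_T$, the logarithmic cost of the unknown sizes is added to $d^{1/3}$ rather than multiplied by it.

Next consider the supervised protocol of [10]. In round $t$ the learner sees a feature $z_t\in\mathbb R^d$ and predicts any $\hat y_t\in\mathbb R$. It then receives a convex 1-Lipschitz loss $f_t:\mathbb R\to\mathbb R$. Define $R_T$ and $\sigma_T$ with $z_t$ in place of $g_t$.

**Theorem 4.** *For every compact convex $\mathcal W\subset\mathbb R^d$, a deterministic learner with no parameters guarantees*

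$$\sum_{t=1}^Tf_t(\hat y_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(\langle w,z_t\rangle)\le C\big(dR_T\sigma_T^2\big)^{1/3}\le Cd^{1/3}R_T.$$

Applying this to random linear losses gives a decoupling inequality in every finite-dimensional normed space. John's theorem yields the same inequality with $\sqrt d$.

**Corollary 5.** *Let $\varepsilon_t,\varepsilon_t'$ be independent uniform signs, and let $z_t\in\mathbb R^d$ be a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then for every norm,*

$$\mathbb E\Big\|\sum_{t=1}^T\varepsilon_tz_t\Big\|\le Cd^{1/3}\,\mathbb E\Big\|\sum_{t=1}^T\varepsilon_t'z_t\Big\|.$$

## 5 Lower Bounds

An unknown learning rate costs only a logarithmic factor in the leading term of the regret. An unknown geometry costs a polynomial factor.

**Theorem 6.** *Let $T\ge d\ge16$. For each statement below, there are a domain in $\mathbb R^d$ and a distribution over gradient sequences for which the statement holds against every, possibly randomized, learner.*

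1. *$\mathbb E\,\mathrm{Regret}_T\ge c\,d^{1/4}\sqrt T$, while every sequence has $G_T\le2$, $R_T\le18\sqrt T$ and $\Psi_T\le C\sqrt T\log d$.*
2. *$\mathbb E\,\mathrm{Regret}_T\ge c\,d^{1/3}$, while every sequence has $R_T\le16$.*

Part 1 holds for arbitrarily large $T$, so no additive term depending only on $d$ and $G_T$ can avoid it. It also holds when each gradient is revealed in advance up to sign, so it applies to Theorem 4.

Part 2 shows that a bound of the pure form $K\cdot R_T$ in Protocol 1 requires $K\ge c\,d^{1/3}$. It does not show that (3) is optimal, because (3) has an additive term.

Both constructions place a binary tree of nearly orthogonal vectors in low dimension. The first descends the tree by the block-majority method of [21]. The second follows many small gradients by a sudden large one, as in the lower bounds for unknown Lipschitz constants [22, 1].

## 6 Discussion

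The main question left open is whether the optimal exponent in (2) is $1/4$, $1/3$, or in between. For pure bounds $K\cdot R_T$ in Protocol 1, the corresponding range is $[1/3,1/2]$.

Our guarantees concern regret only. The algorithm uses exact log-concave integrals and exact values of $R_t$, and we have not analyzed an implementation based on sampling.

### 6.1 Other Forms of Adaptivity

The factor $d^{1/3}$ is a worst case. Define the effective dimension of the sequence as $k=R_T^2/\sigma_T^2\in[1/2,d]$. The leading term $(dR_T\sigma_T^2)^{1/3}$ of Theorem 1 equals $(d/k)^{1/3}R_T$. It is therefore optimal up to a constant when $k$ is proportional to $d$.

Mourtada [18] relates sequential prediction to volumes and Gaussian widths when the design is known beforehand. In our setting, the prior must be fixed before any gradient is seen. The term $d/(\eta\rho)$ in (4) is what the analysis pays for this.

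### 6.2 Stochastic Convex Optimization

Suppose the $g_t$ are unbiased stochastic subgradients of a convex function $f$, with $\mathbb E\,N^*(g_t)^2\le L^2$. The online-to-batch conversion [23] and (2) give

$$\mathbb Ef\Big(\frac1T\sum_{t=1}^Tw_t\Big)-\min_{\mathcal W}f\le Cd^{1/3}L\sqrt{\Delta_\psi/T}$$

for every $\psi$ that is 1-strongly convex with respect to $N$. The method is given none of $N$, $\psi$, $L$ or $T$.

## References

1. A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. NeurIPS 2024. arXiv:2405.20540.
2. F. Orabona. A modern introduction to online learning. arXiv:1912.13213.
3. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
4. H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT 2010.
5. V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569.
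6. C. Cheng, D. Levy, J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
7. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS 2011.
8. K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.
9. S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177.
10. D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. COLT 2017.
11. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
12. Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT 2020.
13. T. Cover. Universal portfolios. Mathematical Finance, 1991.
14. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
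15. D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT 2018.
16. T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS 2016.
17. S. Ito, S. Hirahara, T. Soma, Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. NeurIPS 2020.
18. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
20. C. Borell. Convex measures on locally convex spaces. Arkiv för Matematik, 1974.
21. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
22. A. Cutkosky, K. Boahen. Online learning without prior information. COLT 2017.
23. N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Transactions on Information Theory, 2004.

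## A Proof of the Lower Bounds

For $\alpha,\beta\in\{\pm1\}^n$, let $s(\alpha,\beta)$ be the first index at which they differ, and set $s(\alpha,\alpha)=n$. Write $\alpha_{<i}$ for the prefix of length $i-1$.

**Lemma 7.** *For all $n,m\ge1$, there are unit vectors $a_v\in\mathbb R^m$, indexed by sign strings $v$ of length less than $n$, with the following property. For all $\alpha,\beta$, the numbers $c_i=\langle a_{\alpha_{<i}},a_{\beta_{<i}}\rangle$ satisfy*

$$c_i=1\ \text{ for }i\le s(\alpha,\beta),\qquad\sum_{i>s(\alpha,\beta)}c_i^2\le\frac{8n}m.$$

*Proof.* Draw the $a_v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. The first property is immediate.

Fix $\alpha,\beta$. The variables $\sqrt m\,c_i$ with $i>s(\alpha,\beta)$ are independent and 1-subgaussian, so $\mathbb Ee^{mc_i^2/4}\le\sqrt2$. By Markov's inequality, the second property fails with probability at most $2^{n/2}e^{-2n}$. There are $4^n$ pairs, and $2^{5n/2}e^{-2n}<1$. ∎

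*Proof of Theorem 6.* In both parts, $\mathcal W=\mathrm{conv}\{\pm u_\beta:\beta\in\{\pm1\}^n\}$ for vectors $u_\beta$ defined below, with unused coordinates set to zero. Thus $\|g\|_*=2\max_\beta|\langle u_\beta,g\rangle|$. Each gradient will have conditional mean zero, so every learner has expected total loss zero.

**Part 1.** Let $n$ be the largest power of two with $n^2\le d$, and apply Lemma 7 with $m=n$. Split $n^2$ coordinates into $n$ blocks of size $n$. Let block $i$ of $u_\beta$ be $\beta_ia_{\beta_{<i}}$.

The adversary builds $\alpha$ in $n$ stages of $L=\lfloor T/n\rfloor$ rounds and then plays zero. Let $x_i$ equal $a_{\alpha_{<i}}$ in block $i$ and zero elsewhere. In stage $i$, the gradients are $\pm x_i$ with independent uniform signs. Afterwards $\alpha_i$ is set opposite to the majority sign, with ties broken arbitrarily. By Khintchine's inequality,

$$\mathbb E\,\mathrm{Regret}_T(u_\alpha)\ge n\sqrt{L/2}\ge\tfrac12\sqrt{nT}\ge c\,d^{1/4}\sqrt T.$$

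Now fix a realized sequence. Clearly $G_T\le2$. Let $\Gamma$ be the matrix with orthonormal columns $\alpha_ix_i$, and let $\mathbf 1_{[s]}$ be the indicator of $\{1,\dots,s\}$. By Lemma 7, every $\beta$ satisfies

$$\Gamma^\top u_\beta=2\cdot\mathbf 1_{[s']}-\mathbf 1_{[s]}+y,\qquad\|y\|_2^2\le8,\tag{5}$$

for some $s,s'\in\{0,\dots,n\}$.

To bound $R_T$, write $\sum_t\varepsilon_tg_t=\Gamma\xi$. The $\xi_i$ are independent and centered, with $\mathbb E\|\xi\|_2^2\le T$. Doob's inequality gives $\mathbb E\max_s|\sum_{i\le s}\xi_i|\le2\sqrt T$. Hence $R_T\le2(6+\sqrt8)\sqrt T\le18\sqrt T$.

To bound $\Psi_T$, let $\ell=1+\log_2n$, and let $J$ range over the dyadic subintervals of $\{1,\dots,n\}$. Each prefix is a disjoint union of at most $\ell$ such intervals. So (5) gives

$$u_\beta=\sum_Jb_J\Gamma\mathbf 1_J+\Gamma y+u^\perp,$$

where $\sum_Jb_J^2\le9\ell$, $\Gamma^\top u^\perp=0$ and $\|u^\perp\|_2^2\le n$. By Cauchy–Schwarz,

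$$u_\beta u_\beta^\top\preceq A:=27\ell\sum_J\Gamma\mathbf 1_J\mathbf 1_J^\top\Gamma^\top+24\,\Gamma\Gamma^\top+3n(I-\Gamma\Gamma^\top).$$

Thus $\psi(w)=\frac12w^\top A^{-1}w$ has range at most $1/2$ on $\mathcal W$. It is 1-strongly convex for the norm whose dual is $\sqrt{g^\top Ag}$. Each index lies in $\ell$ dyadic intervals, so $g_t^\top Ag_t\le27\ell^2+24$. Therefore $\Psi_T\le8\ell\sqrt T$.

**Part 2.** Let $n\ge2$ be the largest integer with $2n^3\le d$, and apply Lemma 7 with $m=n^2$. Use $2n$ blocks of size $m$, indexed by $(i,b)$ with $i\le n$ and $b\in\{\pm1\}$. For each $i$, let $u_\beta$ equal $a_{\beta_{<i}}$ in block $(i,-\beta_i)$ and zero in block $(i,\beta_i)$.

In stage $i$, let $x_{i,b}$ equal $a_{\alpha_{<i}}$ in block $(i,b)$ and zero elsewhere. Put $\bar x_i=(x_{i,1}+x_{i,-1})/2$. Each round of the stage is one of two kinds:

- With probability $1-1/n$, the round is *small* and the gradient is $-\bar x_i/(n-1)$.
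- With probability $1/n$, the round is a *jump*. Then $\alpha_i$ is drawn uniformly, the gradient is $x_{i,\alpha_i}$, and the stage ends.

After $n$ jumps or $n^2$ rounds, whichever comes first, all gradients are zero. Any undefined entries of $\alpha$ are set to $1$.

The number of jumps is distributed as $\min(X,n)$ with $X\sim\mathrm{Bin}(n^2,1/n)$. Its mean is $n-\frac12\mathbb E|X-n|\ge n/2$. The expected number of small rounds is $n-1$ times this mean. The point $u_\alpha$ has loss zero in jumps and loss $-1/(2(n-1))$ in small rounds. Hence $\mathbb E\,\mathrm{Regret}_T\ge n/4\ge c\,d^{1/3}$.

Fix a realized sequence and any $\beta$. For a jump, $\langle u_\beta,x_{i,\alpha_i}\rangle=c_i\mathbf 1\{\beta_i\ne\alpha_i\}$. By Lemma 7 and Cauchy–Schwarz, the absolute values of these numbers sum to at most $1+\sqrt{n\cdot8n/m}\le4$.

The small rounds contribute $\frac12\sum_i\xi_ic_i$ to $\langle u_\beta,\sum_t\varepsilon_tg_t\rangle$. Here the $\xi_i$ are independent, centered and the same for all $\beta$, with $\mathbb E\|\xi\|_2^2\le n^2/(n-1)^2\le4$. By Lemma 7 and Doob's inequality,

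$$\mathbb E\max_\beta\Big|\frac12\sum_i\xi_ic_i\Big|\le\frac12\,\mathbb E\Big[\max_s\Big|\sum_{i\le s}\xi_i\Big|+\sqrt{8/n}\,\|\xi\|_2\Big]\le4.$$

Thus $R_T\le2(4+4)=16$. ∎

## B Analysis of the Base Learner

Define

$$\Phi_T(\eta)=\eta\sigma_T^2+\sum_{t=1}^T\big(\|g_t\|_*-1/\eta\big)_+ .$$

**Theorem 8.** *Algorithm 1 is well defined and plays in $\mathcal W$. For an absolute constant $C_1$, it guarantees*

$$\mathrm{Regret}_T\le C_1\left(\frac d{\eta\rho}+\rho R_T+\Phi_T(\eta)\right).$$

The proof uses two classical results.

**Borell's moment comparison** [20]. There is an absolute constant $C_0\ge1$ such that $\mathbb EY^4\le C_0(\mathbb EY^2)^2$ whenever $Y$ is a linear functional of a log-concave random vector.

**Talagrand's Sudakov minoration** [19, Theorem 4.15]. There is an absolute constant $K_0$ with the following property. Let $U\subset\mathbb R^T$ be bounded, let $r(U)=\mathbb E\sup_{y\in U}|\sum_t\varepsilon_ty_t|$, and let $\delta>0$. Then $U$ can be covered by at most $\exp(K_0^2r(U)^2/\delta^2)$ translates of $\delta B_2+K_0r(U)B_1$.

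The first lemma handles a single round.

**Lemma 9.** *Let $\kappa=1/(32C_0)$. For all $y\in\mathbb R$ and $s\in[-1,1]$,*

$$1-e^{-\kappa sy-h(y)}\ge\kappa sy\,\mathbf 1\{|y|\le1\}+\tfrac14\min(y^2,1).\tag{6}$$

*If $Y$ is a linear functional of a log-concave random vector, then*

$$-\log\mathbb Ee^{-\kappa Y-h(Y)}\ge\kappa\min(\mathbb EY,1).\tag{7}$$

*Proof.* Put $a=\kappa sy+h(y)$. If $|y|>1$, then $a\ge1-\kappa$, so $1-e^{-a}\ge1/4$. If $|y|\le1$, then $a\ge-\kappa^2/4$ and $a^2\le(1+\kappa)^2y^2$. Taylor's theorem then gives

$$1-e^{-a}\ge a-\tfrac12e^{\kappa^2/4}a^2\ge a-\tfrac34y^2=\kappa sy+\tfrac14y^2 .$$

This proves (6).

For (7), let $q=\mathbb EY^2$. The case $q=0$ is trivial. Otherwise, the Paley–Zygmund inequality gives $\Pr(Y^2\ge q/2)\ge1/(4C_0)$. Therefore $\frac14\mathbb E\min(Y^2,1)\ge\kappa\min(q,2)$. Using $-\log Z\ge1-Z$ and (6),

$$-\log\mathbb Ee^{-\kappa Y-h(Y)}\ge\kappa\Big(\mathbb E\big[Y\mathbf 1\{|Y|\le1\}\big]+\min(q,2)\Big).$$

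If $q>2$, the expression in parentheses is at least $1$. If $q\le2$, it is at least $\mathbb EY$, because $\mathbb E[Y\mathbf 1\{|Y|>1\}]\le q$. ∎

The second lemma constructs the comparison distribution.

**Lemma 10.** *For all $g_1,\dots,g_T$ and every $w_\star\in\mathcal W$, there is a distribution $Q$ with mean $w_\star$ such that*

$$\mathrm{KL}(Q\|P_1)+\mathbb E_Q\sum_{t=1}^Th(Y_t(x))\le\frac d\rho+(K_0^2+2K_0+2)\,\eta\rho R_T+2\eta^2\sigma_T^2 .$$

*Proof.* Let $m=\eta\rho R_T$. If $m=0$, all $Y_t$ vanish, and the uniform distribution on $w_\star+\rho\mathcal D$ suffices. So assume $m>0$.

Let $\mathbf Y(x)=(Y_1(x),\dots,Y_T(x))$. This map is linear, and $r(\mathbf Y(\rho\mathcal D))=m$. Apply the Sudakov minoration with $\delta=\sqrt m$. It covers $\mathbf Y(\rho\mathcal D)$ by at most $e^{K_0^2m}$ translates of the symmetric convex set

$$E=\sqrt m\,B_2+K_0m\,B_1 .$$

Hence, for some $y_0$, the compact convex set $A=\{x\in\rho\mathcal D:\mathbf Y(x)\in y_0+E\}$ has volume at least $e^{-K_0^2m}\mathrm{vol}(\rho\mathcal D)$.

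Let $A'=(A-A)/2$. This set is symmetric, it lies in $\rho\mathcal D$, and $\mathbf Y(A')\subseteq E$. The Brunn–Minkowski inequality gives $\mathrm{vol}(A')\ge\mathrm{vol}(A)$.

Let $Q$ be uniform on $w_\star+A'$, which is a subset of $(1+\rho)\mathcal D$. Its mean is $w_\star$, and

$$\mathrm{KL}(Q\|P_1)=\log\frac{\mathrm{vol}((1+\rho)\mathcal D)}{\mathrm{vol}(A')}\le d\log\Big(1+\frac1\rho\Big)+K_0^2m\le\frac d\rho+K_0^2m .$$

For $x$ in the support of $Q$, write $\mathbf Y(x)=\mathbf Y(w_\star)+y'+y''$ with $\|y'\|_2^2\le m$ and $\|y''\|_1\le K_0m$. Since $h$ is 2-Lipschitz and $h(y)\le y^2$,

$$\sum_th(Y_t(x))\le\|\mathbf Y(w_\star)+y'\|_2^2+2\|y''\|_1\le2\eta^2\sigma_T^2+2m+2K_0m .$$

Adding the last two displays proves the lemma. ∎

*Proof of Theorem 8.* By induction, $P_t$ and $\widetilde P_t$ have continuous, positive, log-concave densities on $(1+\rho)\mathcal D$. This set contains a ball around $0$, so $\log\mathbb E_{\widetilde P_t}e^{\langle\theta,x\rangle}\to\infty$ as $\|\theta\|_2\to\infty$. Also $-\min_{w\in\mathcal W}\langle\theta,w\rangle\ge0$, because $0\in\mathcal W$. So the convex function $F_t$ has a minimizer $\theta_t$.

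At $\theta_t$, the gradient of the first term of $F_t$ is the mean $w_{t+1}$ of $P_{t+1}$. Every subgradient of the second term lies in $-\mathcal W$. First-order optimality therefore gives $w_{t+1}\in\mathcal W$. Finally, $w_1=0\in\mathcal W$.

Fix $w_\star\in\mathcal W$ and take $Q$ from Lemma 10. Let $Z_t=\mathbb E_{P_t}e^{-\kappa Y_t-h(Y_t)}$. Since $Q$ has mean $w_\star$,

$$\mathrm{KL}(Q\|\widetilde P_t)-\mathrm{KL}(Q\|P_t)=\kappa\eta\langle g_t,w_\star\rangle+\mathbb E_Qh(Y_t)+\log Z_t,$$

$$\mathrm{KL}(Q\|P_{t+1})-\mathrm{KL}(Q\|\widetilde P_t)=\log\mathbb E_{\widetilde P_t}e^{\langle\theta_t,x\rangle}-\langle\theta_t,w_\star\rangle\le F_t(\theta_t)\le F_t(0)=0 .$$

Sum over $t$ and drop the final relative entropy:

$$\sum_t\big(-\log Z_t-\kappa\eta\langle g_t,w_\star\rangle\big)\le\mathrm{KL}(Q\|P_1)+\mathbb E_Q\sum_th(Y_t).\tag{8}$$

We have $\mathbb E_{P_t}Y_t=\eta\langle g_t,w_t\rangle\le\eta\|g_t\|_*$. So (7) gives

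$$\langle g_t,w_t\rangle\le\frac{-\log Z_t}{\kappa\eta}+\big(\|g_t\|_*-1/\eta\big)_+ .$$

Combining this with (8) and Lemma 10 proves the theorem with $C_1=(K_0^2+2K_0+2)/\kappa$. ∎

## C Removing the Parameters

The final learner keeps a guess $r$ for the Rademacher complexity and a guess $v$ for the variance. These determine

$$B=(d\,r\,v)^{1/3},\qquad\eta=B/v,\qquad\rho=B/r,$$

so that $d/(\eta\rho)=\rho r=\eta v=B$.

> **Algorithm 2.** Parameter-free learner.
>
> Play $0$ through the first round $t_0$ with $\|g_{t_0}\|_*>0$. Set $r=\|g_{t_0}\|_*$ and $v=\|g_{t_0}\|_*^2$. At the end of each round $t\ge t_0$:
> 1. While $R_t>r$, double $r$.
> 2. While $\Phi_t(\eta)>B$, double $v$, recomputing $B$ and $\eta$ each time.
> 3. If $t=t_0$ or a guess has changed, start a new copy of Algorithm 1 with the current $\eta$ and $\rho$.
>
> In each round after $t_0$, follow the most recent copy.

The quantities $R_t$ and $\Phi_t$ are computed from all of the first $t$ gradients.

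**Lemma 11.** *Both loops terminate. At the end of any round $T\ge t_0$,*

$$r\le2R_T,\qquad v\le\tfrac52S_T^2,\qquad v\le2\max\Big(\sigma_T^2,\sqrt{2dR_TG_T^3}\Big).$$

*Proof.* The initial guesses satisfy these bounds. The guess $r$ is doubled only when $r<R_T$.

Since $(a-1/\eta)_+\le\eta a^2/4$, we have $\Phi_t(\eta)\le\frac54\eta S_T^2$ for $t\le T$. As $B=\eta v$, the guess $v$ is doubled only when $v<\frac54S_T^2$. This gives termination and the first two bounds.

Finally, suppose $v\ge\sigma_T^2$ and $v^2\ge2dR_TG_T^3$. Then $\eta^3=dr/v^2\le G_T^{-3}$, so $\Phi_t(\eta)=\eta\sigma_t^2\le B$. In that case $v$ is not doubled, which gives the third bound. ∎

*Proof of Theorem 1.* Rounds before $t_0$ contribute no regret. Let $B_1,\dots,B_J$ be the values of $B$ for the copies started by the end of round $T$. We assign two groups of rounds to copy $j$.

The first group is the single round $t$ at whose end the copy was started. Both tests hold after the loops, so $r\ge R_t\ge\|g_t\|_*$ and $v\ge\sigma_t^2\ge\|g_t\|_*^2$. The regret in this round is therefore at most $\|g_t\|_*\le B_j$.

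The second group consists of the rounds played by the copy that did not trigger a restart. These form an initial segment of its run. If the segment is nonempty, both tests hold at its last round. Deleting the earlier gradients can only decrease $R_t$ and $\Phi_t$ (Lemma 12). So Theorem 8 bounds the regret on the segment by $3C_1B_j$.

These groups cover all rounds from $t_0$ to $T$. Each restart multiplies $B$ by at least $2^{1/3}$, so

$$\mathrm{Regret}_T\le(3C_1+1)\sum_{j=1}^JB_j\le5(3C_1+1)B_J .$$

By Lemma 11, $B_J\le(5dR_TS_T^2)^{1/3}$, and also $B_J\le(4dR_T\sigma_T^2)^{1/3}+2\sqrt{dR_TG_T}$. ∎

*Proof of Corollary 2.* We combine Theorem 1 with Lemma 12. The first term of the minimum gives (2), since $R_T,S_T\le2\Psi_T$. It also gives item 2, since $R_T,S_T\le3M_T(\mathcal G)$.

For (3), use the second term with $\sigma_T\le\sqrt2R_T$ and $2\sqrt{dR_TG_T}\le d^{1/3}R_T+d^{2/3}G_T$. For item 1, use it with $R_T\le\sqrt d\,\sigma_T$ and $2\sqrt{dR_TG_T}\le R_T+dG_T$. ∎

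## D Proofs of the Generalizations

*Proof of Theorem 3.* We use the one-dimensional case of [1, Theorem 1]. For any $\gamma,h_1,\epsilon>0$, it provides a learner whose outputs $b_t\in\mathbb R$ satisfy, for all feedback $s_t\in\mathbb R$ and all $u\in\mathbb R$,

$$\sum_{t=1}^Ts_t(b_t-u)\le C\left[\epsilon H+\epsilon^2\gamma+\frac{H^2}\gamma L_1+|u|\sqrt{VL_2}+|u|HL_2+\gamma u^2\log\Big(e+\frac{u^2L_1}{\epsilon^2}\Big)\right].\tag{9}$$

Here $H=\max(h_1,\max_t|s_t|)$, $V=H^2+\sum_ts_t^2$, and

$$L_1=\log\Big(e+\frac H{h_1}\Big),\qquad L_2=\log\Big(e+\frac{|u|\sqrt V\log^2T}{h_1\epsilon}\Big).$$

Following [11], we learn direction and magnitude separately. Run Algorithm 2 on $\{w:\|w\|\le1/2\}$, and let $p_t$ be twice its output. Play $w_t=b_tp_t$. Send $g_t$ to Algorithm 2, and send $s_t=\langle g_t,p_t\rangle$ to the scalar learner. Then

$$\mathrm{Regret}_T(w_\star)=\sum_ts_t(b_t-\|w_\star\|)+\|w_\star\|\sum_t\Big\langle g_t,\,p_t-\frac{w_\star}{\|w_\star\|}\Big\rangle,$$

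where the last term is zero if $w_\star=0$. By (2), that term is at most $Cd^{1/3}\|w_\star\|\Psi_T$.

Since $|s_t|\le\|g_t\|_*$, we have $H\le\bar G$ and $V\le\bar G^2+S_T^2$. Substitute these in (9). Then apply $2a\bar G\le\gamma a^2+\bar G^2/\gamma$ with $a=\epsilon$ and with $a=\|w_\star\|$. ∎

*Proof of Theorem 4.* We may assume $0\in\mathcal W$, by translating the domain and shifting the predictions accordingly.

First fix $\eta$ and $\rho$. Let $P_1$ be uniform on $(1+\rho)\mathcal D$, and let $Y_t(x)=\eta\langle z_t,x\rangle$. Predict

$$\hat y_t=\eta^{-1}\,\mathbb E_{P_t}\big[Y_t\mathbf 1\{|Y_t|\le1\}\big].$$

Choose $s_t\in\partial f_t(\hat y_t)\subseteq[-1,1]$, and set $P_{t+1}=Z_t^{-1}e^{-\kappa s_tY_t-h(Y_t)}P_t$, where $Z_t$ is the normalizing constant.

By (6), $-\log Z_t\ge1-Z_t\ge\kappa\eta s_t\hat y_t$. Take $Q$ from Lemma 10, applied to $z_1,\dots,z_T$. Telescoping the relative entropy as in (8) gives

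$$\sum_ts_t\big(\hat y_t-\langle w_\star,z_t\rangle\big)\le\frac{\mathrm{KL}(Q\|P_1)+\mathbb E_Q\sum_th(Y_t)}{\kappa\eta}\le C_1\left(\frac d{\eta\rho}+\rho R_T+\eta\sigma_T^2\right).$$

By convexity, the left side bounds the regret against $w_\star$.

To tune the parameters, predict $0$ as long as $\|z_t\|_*=0$. At the first other feature, set $r=\|z_t\|_*$ and $v=\|z_t\|_*^2$. From then on, before each prediction, double $r$ until $r\ge R_t$ and double $v$ until $v\ge\sigma_t^2$. Restart whenever a guess changes, using $B,\eta,\rho$ from Appendix C.

Each run has regret at most $3C_1B$. The values of $B$ grow by a factor of at least $2^{1/3}$ between runs, and the last is at most $(4dR_T\sigma_T^2)^{1/3}$. This proves the first inequality. The second follows from $\sigma_T\le\sqrt2R_T$. ∎

*Proof of Corollary 5.* Let $\mathcal W$ be half the dual unit ball, so that $\|\cdot\|_*$ is the given norm. Apply Theorem 4 with $f_t(y)=-\varepsilon_ty$:

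$$\frac12\Big\|\sum_t\varepsilon_tz_t\Big\|-\sum_t\varepsilon_t\hat y_t\le Cd^{1/3}\,\mathbb E_{\varepsilon'}\Big\|\sum_t\varepsilon_t'z_t\Big\|.$$

The prediction $\hat y_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$, so the second sum has mean zero. Taking expectations completes the proof. ∎

## E Technical Lemmas

**Lemma 12.** *The following hold for every gradient sequence.*

1. *None of $R_T,S_T,\sigma_T,G_T$ increases when gradients are deleted.*
2. *$G_T\le\sigma_T\le S_T$, $\ G_T\le R_T$, and $\ \sigma_T/\sqrt2\le R_T\le\sqrt d\,\sigma_T$.*
3. *If some learner has regret at most $M$ on all the sequences $(\pm g_1,\dots,\pm g_T)$, then $R_T\le2M$.*
4. *$R_T\le2\Psi_T$ and $S_T\le2\Psi_T$.*
5. *If a symmetric set $\mathcal G$ contains the gradients, then $R_T,S_T\le3M_T(\mathcal G)$.*

*Proof.* (1) For $R_T$, apply Jensen's inequality to the signs of the deleted gradients. The other cases are immediate.

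(2) The first chain follows from the definitions, and $G_T\le R_T$ follows from part 1. Khintchine's inequality $\mathbb E|\sum_t\varepsilon_ta_t|\ge\|a\|_2/\sqrt2$, applied at the point attaining $\sigma_T$, gives $R_T\ge\sigma_T/\sqrt2$.

For the upper bound, the vectors $(\langle g_t,x\rangle)_{t\le T}$ with $x\in\mathcal D$ have length at most $\sigma_T$ and lie in a subspace of dimension at most $d$. If $\Pi$ is the orthogonal projection onto that subspace, then $R_T\le\sigma_T\,\mathbb E\|\Pi\varepsilon\|_2\le\sqrt d\,\sigma_T$.

(3) This argument is from [10]. On the sequence $(\varepsilon_tg_t)$, the learner's expected loss is zero. Its expected regret is therefore $\mathbb E\max_{w\in\mathcal W}\langle-\sum_t\varepsilon_tg_t,w\rangle$. By symmetry of the signs, this equals $R_T/2$.

(4) Fix $N$ and $\psi$. The mirror descent bound does not depend on the signs of the gradients. Part 3, optimized over the learning rate, gives $R_T\le2\sqrt{2\Delta_\psi\sum_tN^*(g_t)^2}$.

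Strong convexity at the midpoint of $w,w'\in\mathcal W$ gives $N(w-w')^2\le8\Delta_\psi$. Hence $\|g\|_*^2\le8\Delta_\psi N^*(g)^2$, and $S_T$ obeys the same bound as $R_T$. Now take the infimum over $N$ and $\psi$.

(5) Part 3 gives $R_T\le2M_T(\mathcal G)$. Applying parts 2 and 3 to $T$ copies of the largest gradient gives $G_T\sqrt{T/2}\le2M_T(\mathcal G)$. Finally, $S_T\le G_T\sqrt T$. ∎
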